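# A Tight N log N Bound on the Average Age Ratio of the Virtual-Queue Policy, for Equal Weights and Independent Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Talak, Karaman, and Modiano proposed a virtual-queue policy for scheduling wireless links with known channel state under general interference constraints. They proved that it nearly minimizes peak age, and their simulations showed good average age as well. We determine its worst-case average age up to a constant factor. Fix any value $V\ge1$ of the policy's parameter, and consider networks of $N$ equally weighted links whose channels are independent across links and i.i.d. over time. We prove that the worst-case ratio of the policy's average age to the optimum is $\Theta(N\log N)$. The lower bound uses always-ON channels and specially constructed activation sets. With only pairwise conflicts, the ratio can already be $\Omega(N)$. With unequal weights, it is unbounded on a six-link network under one-hop interference.

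## I. Introduction

Monitoring and control systems act on the most recent update they have received. Age of information measures how old that update is [2], [3]. Peak age averages the age just before deliveries, and is determined by how often a link is served. Average age averages over all time, and so it also depends on how evenly the deliveries are spaced.

Policies with guarantees on average age were given for broadcast networks in [4], and for general interference constraints in [5]. Talak, Karaman, and Modiano [1] considered a scheduler that sees the current channel state, and proposed two policies that need no channel statistics. Their age-based policy is within a factor 4 of optimal in both measures. Their virtual-queue policy $\pi_Q$ is within an additive constant of the optimal peak age. The two policies had almost the same average age in simulations, and a version of $\pi_Q$ for unknown channel state also performed well [6]. This suggests that the guarantee for $\pi_Q$ might extend to average age. To our knowledge, no worst-case bound on its average age was known in either direction.

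The policy belongs to the family of queue-based utility maximization algorithms [7], [8]. Queue-length scheduling is known to serve links irregularly, which led Li, Li, and Eryilmaz to add the time since last service to the weights [9]. Steiger and Li observed starvation under virtual queues when abrupt channel changes make the rate constraints infeasible [10]. Other negative results for max-weight scheduling concern instability in multi-hop networks [11] and finite-time backlog [12]. These works do not bound the long-run age of $\pi_Q$.

In this paper, we show that the guarantee does not extend, and we find how large the loss can be. We take $V\ge1$ fixed, with channels independent across links and i.i.d. over time. We first give a six-link network with unequal weights on which the ratio to the optimal average age is unbounded. For $N$ equally weighted links, we then prove that the ratio is $O(N\log N)$, whatever the interference constraints and channel probabilities. Finally, we construct networks with ratio $\Omega(N\log N)$. All our examples have always-ON channels, so they also apply to the policy of [6].

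The upper bound uses the standard view of a queue update as a dual subgradient step. It borrows two ideas from the analysis of subgradient methods: comparison with an earlier iterate [13], and distance to sublevel sets, which appears in [14].

## II. System Model

We use the model of [1]. There is a set $E$ of $N$ links and a collection $\mathcal A$ of feasible activation sets that covers $E$. The channel states $S_e(t)\in\{0,1\}$ are independent across links and slots, with $\gamma_e=\mathbb P[S_e(t)=1]>0$. The scheduler sees $\mathbf S(t)$ and activates a set $m_t\in\mathcal A$. Link $e$ is *served*, written $X_e(t)=1$, if $e\in m_t$ and $S_e(t)=1$. Otherwise $X_e(t)=0$. Ages start at $A_e(0)=1$ and follow
$$A_e(t+1)=1+(1-X_e(t))A_e(t).$$

We scale the link weights so that $\min_e w_e=1$, and put $W=\sum_e w_e$. For equal weights, $W=N$. For a nonnegative process $Y$, write
$$\overline{\mathbb E}[Y]=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E[Y(t)].$$
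The average age of a policy is $A^{\rm ave}(\pi)=\overline{\mathbb E}[\sum_e w_eA_e]$, and $A^{\rm ave*}$ is its infimum over causal policies.

In [1], the limit superior is taken link by link. The two definitions agree whenever the per-link limits exist. Our upper bound uses the definition above, and our lower bounds hold under either.

### A. The Virtual-Queue Policy

Let $a(q)=\sqrt{V/q}$ and $F(q)=q+a(q)$. Throughout, $V\ge1$.

> **Policy $\pi_Q$ [1].** Set $Q_e(0)=1$. In slot $t$, activate a set $m\in\mathcal A$ maximizing $\sum_{e\in m}w_eQ_e(t)S_e(t)$, and set
> $$Q_e(t+1)=\max\{F(Q_e(t))-X_e(t),\,1\}.$$

Ties may be broken by any causal rule. Theorem 2 of [1] states that the peak age of $\pi_Q$ exceeds the optimum by at most $\frac W2+\frac W{2V}$.

The following facts hold for one queue under any service sequence.

> **Lemma 1.**
> 1. On $[\sqrt V,\infty)$ we have $\frac12\le F'<1$. For all $t\ge0$, $Q(t+1)=F(Q(t))-X(t)\ge\sqrt V$.
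> 2. For $t\ge V$, we have $Q(t)\ge V/4$, and hence $|Q(t+1)-Q(t)|\le2$.
> 3. For $\alpha\in(0,1]$, let $\bar Q_\alpha(0)=1$ and $\bar Q_\alpha(t+1)=F(\bar Q_\alpha(t))-\alpha$. Then, for $t\ge1$,
> $$0\le \frac V{\alpha^2}-\bar Q_\alpha(t)\le\frac V{\alpha^2}\Big(1-\frac{\alpha^3}{2V}\Big)^{t-1}.$$
> 4. Let $D(t)=\alpha t-\sum_{s<t}X(s)$. If $|D(s)|\le d$ for all $s\le t$, then $|Q(t)-\bar Q_\alpha(t)-D(t)|\le d$.

*Proof:* See Appendix A. ∎

## III. Problem Formulation

We seek the worst case of $A^{\rm ave}(\pi_Q)/A^{\rm ave*}$. Let $\Lambda$ be the polytope of mean service vectors achievable in one slot. Define
$$P=\min_{\boldsymbol\alpha\in\Lambda}\sum_e\frac{w_e}{\alpha_e},$$
and let $\boldsymbol\alpha^*$ attain the minimum. This is the optimal peak age of [1, Theorem 1]. We will use
$$W\le\sum_e\frac{w_e}{\gamma_e}\le P\le2A^{\rm ave*}.\tag{1}$$

The first two inequalities hold because $\alpha_e^*\le\gamma_e\le1$. The last is essentially Lemma 3 of [1]. To verify it under our definition, note that a link served $j$ times in $n$ slots accumulates age at least $n^2/(2(j+1))$. The expected service frequencies lie in $\Lambda$, so Jensen's inequality and compactness give the claim.

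## IV. Starvation under Pairwise Conflicts

Consider two links $x_0,x_1$ of weight $n$, two links $y_0,y_1$ of weight $2n$, and two classes $L_0,L_1$ of $r$ *light* links each, of weight 1. The maximal activation sets are
$$\{x_0,y_j,e\}\ \ (e\in L_j)\qquad\text{and}\qquad\{x_1,y_j\},\qquad j=0,1.$$

These are the maximal matchings of a graph on six nodes. Place $L_0,y_1,y_0,L_1$ in this order around a four-cycle, with each light class as parallel edges. Then attach the path $x_1,x_0$ at the node shared by $L_0$ and $L_1$.

> **Theorem 1.** For every $V\ge1$ there are $c_V,\delta_V>0$ such that, for all large $n$ and all $1\le r\le\delta_V\sqrt n$, this network with always-ON channels satisfies
> $$A^{\rm ave}(\pi_Q)\ge c_V\,r\sqrt n\;A^{\rm ave*}.$$

*Proof:* See Appendix B. ∎

Intuitively, the $x$ links alternate, and so do the $y$ links. Their relative phase decides which light class is served. The other class must build a queue of order $n$ to reverse the phase, and this takes order $n^{3/2}$ slots. The two classes then exchange roles.

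For $r=1$, we obtain six links under one-hop interference with ratio $\Omega(\sqrt W)$, which is unbounded.

For equal weights, replace each link of weight $w>1$ by $w$ mutually compatible unit-weight copies with the same conflicts. The copies are always served together, so the dynamics are unchanged. Taking $r=\lfloor\delta_V\sqrt n\rfloor$ gives a conflict graph with $N=6n+2r$ links and ratio $\Omega(N)$.

## V. Upper Bound

Let $\langle\mathbf u,\mathbf v\rangle=\sum_ew_eu_ev_e$, with norm $\|\cdot\|$. For $\mathbf q\ge0$, define
$$h(\mathbf q)=\max_{\boldsymbol\alpha\in\Lambda}\langle\mathbf q,\boldsymbol\alpha\rangle,\qquad G(\mathbf q)=h(\mathbf q)-2\sum_ew_e\sqrt{Vq_e}+VP.$$
Thus $h(\mathbf q)$ is the expected weight of the max-weight schedule. By the Cauchy–Schwarz inequality,
$$\sum_ew_e\sqrt{q_e}\le\sqrt{P\langle\mathbf q,\boldsymbol\alpha^*\rangle}\le\sqrt{Ph(\mathbf q)},\quad\text{so}\quad G\ge\big(\sqrt h-\sqrt{VP}\big)^2.\tag{2}$$

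Write $G_t=G(\mathbf Q(t))$ and $h_t=h(\mathbf Q(t))$. The next lemma says that the queue vector typically moves a distance $O(\sqrt{WL})$ in $L$ slots, whatever the value of $V$.

> **Lemma 2.** Under $\pi_Q$, we have $\overline{\mathbb E}[G_t^2]\le64W^2$. Moreover, for every integer $L\ge1$,
> $$\overline{\mathbb E}\big[\|\mathbf Q(t+L)-\mathbf Q(t)\|^4\big]\le2000\,W^2L^2.$$

*Proof:* See Appendix C. ∎

The queue of an unserved link grows in every slot. Lemma 2 therefore limits how often long waits can occur.

> **Theorem 2.** There is an absolute constant $C$ such that, for every $V\ge1$ and every network with independent channels as in Section II,
> $$A^{\rm ave}(\pi_Q)\le C\,W\ln(2W)\,A^{\rm ave*}.$$

*Proof:* Call slot $t$ *contested* for link $e$ if $w_eQ_e(t)\le2h_t$. Let $I_e(t)$ indicate this event, and put $Y(t)=\sum_ew_e(A_e(t)-1)I_e(t)$. Appendix D establishes three bounds.

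**Part A:** $A^{\rm ave}(\pi_Q)\le4P+2W+2\overline{\mathbb E}[Y]$.

**Part B:** $\overline{\mathbb E}[Y\mathbf 1\{h_t>4VP\}]\le1024W^2$.

**Part C:** $\overline{\mathbb E}[Y\mathbf 1\{h_t\le4VP\}]=O(WP\ln(2W))$, with an absolute constant.

Together with (1), these give the theorem. ∎

## VI. A Matching Lower Bound

The logarithm in Theorem 2 comes from summing over all scales of waiting time. We now show that logarithmically many scales can contribute at once.

> **Theorem 3.** There is an absolute constant $c>0$ with the following property. For every $V\ge1$ and every $N\ge N_0(V)$, some network with $N$ unit-weight links and always-ON channels satisfies
> $$A^{\rm ave}(\pi_Q)\ge c\,N\ln N\;A^{\rm ave*}.$$
> The policy encounters no ties on this network.

We design an irregular schedule and then choose $\mathcal A$ so that $\pi_Q$ follows it. There are three kinds of links. *Targets* suffer long waits. *Helpers* have queues that move against those of the targets, which hides the waits from the scheduler. *Clock* links give the next set in the schedule an advantage of order $N$.

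### A. The Clock

Given $t_0$ and $T$, write $s\sim t$ if $s=t$, or if $s,t\ge t_0$ and $s\equiv t\pmod T$.

> **Lemma 3.** Fix $V\ge1$ and let $J$ be large. Let $t_0,T$ be positive even integers with $T\ge J$ and $t_0+T\le2J^3$. There are subsets $C_t$, $t\ge0$, of a set of $4J$ links such that:
> 1. $C_s=C_t$ whenever $s\sim t$;
> 2. $|C_0|=2J+1$, and $|C_t|=2J$ for $t\ge1$;
> 3. if $C_u$ is served in each slot $u$, then for all $t\ge1$ and $s\not\sim t$,
> $$\sum_{e\in C_t}Q_e(t)-\sum_{e\in C_s}Q_e(t)\ge J/10.$$

*Proof:* See Appendix E. ∎

### B. Targets and Helpers

Let $M=2^k$ be the largest power of two with $7M^{17}\le N$. Set
$$\mu=M^{14},\qquad\nu=M^2\mu,\qquad J=M^{17},$$
$$\ell=M\mu\lfloor J/30\rfloor,\qquad T=4M\ell,\qquad t_0=J^3.$$
There are $2M$ groups $g=(\omega,\sigma)$, where $0\le\omega<M$ and $\sigma=\pm1$. Each group has $\mu$ targets and $\nu$ helpers.

Time is divided into blocks. Blocks have length $M$ before slot $t_0$, and length $\ell$ from then on. Each block has a label $(b,\varepsilon)$. The index $b$ runs through $0,\dots,M-1$ four times, with $\varepsilon=+1,-1,-1,+1$ on the four passes, and this pattern repeats. Since $4M^2$ divides $t_0$, a new pattern begins at $t_0$.

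Let $(b_t,\varepsilon_t)$ be the label of the block containing slot $t$. Define
$$\chi_g(t)=\sigma\varepsilon_t(-1)^{\omega\cdot b_t},\qquad y_g(t)=\sum_{u<t}\chi_g(u),$$
where $\omega\cdot b$ is the inner product of the binary expansions. Group $g$ is *awake* if $\chi_g(t)=1$ and *asleep* otherwise.

Exactly $M$ groups are awake in each block. They take turns, one slot each, as the *leader* $g_t$. The schedule serves the following links in slot $t$:

- one target of the leader;
- $M^3$ helpers of every group;
- $M$ further helpers of the leader;
- two further helpers of every sleeping group.

Within each group, the targets are taken in a fixed cyclic order, and so are the helpers. In each period of $T$ slots after $t_0$, a group receives $2\ell$ target services and $(M^3+\frac32)T$ helper services. These are multiples of $\mu$ and $\nu$, respectively. The schedule therefore has period $T$ from $t_0$ on.

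Put $\alpha_1=1/(2M\mu)$ and $\alpha_2=(M^3+\frac32)/\nu$. Before slot $t$, group $g$ has been the leader $(t+y_g(t))/(2M)+O(1)$ times and asleep $(t-y_g(t))/2$ times. Use rate $\alpha_1$ for targets and $\alpha_2$ for helpers in Lemma 1(4). The discrepancy of a link in group $g$ is then
$$D(t)=D^\circ(t)+O(1),\qquad D^\circ(t)=\begin{cases}-y_g(t)/(2M\mu)&\text{for a target},\\ \ \ y_g(t)/(2\nu)&\text{for a helper}.\end{cases}\tag{3}$$

> **Lemma 4.** Fix $V\ge1$ and let $M$ be large. Under this schedule, a target or helper with rate $\alpha$ satisfies, uniformly in $t$,
> $$Q(t)=\bar Q_\alpha(t)+D^\circ(t)+O(M^{12}).$$

*Proof:* See Appendix F. ∎

### C. Proof of Theorem 3

The targets, helpers, and clock use at most $7M^{17}\le N$ links. Let $m_t$ consist of $C_t$, the targets and helpers scheduled in slot $t$, and all leftover links. Let $\mathcal A$ consist of the sets $m_t$ and their subsets.

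**Part A: $\pi_Q$ activates $m_t$ in every slot $t$.** Queues are positive, so only the sets $m_s$ need to be compared. In slot 0 all queues equal 1, and $m_0$ is the unique largest set.

Suppose the schedule has been followed before slot $t\ge1$. Each $m_s$ contains one target and the same number, $O(M^4)$, of helpers. By Lemma 4, the total queue length of these links at time $t$ is a term independent of $s$, plus
$$-\frac{y_{g_s}(t)}{2M\mu}+\frac{My_{g_s}(t)}{2\nu}+\frac1\nu\sum_{g:\chi_g(s)=-1}y_g(t)+O(M^{16}).\tag{4}$$
The first two terms cancel, because $\nu=M^2\mu$.

For the third term, note that $\sum_gy_g(t)=0$. Orthogonality of the Walsh functions $(-1)^{\omega\cdot b}$ gives
$$\sum_g\chi_g(s)\chi_g(u)=2M\varepsilon_s\varepsilon_u\mathbf 1\{b_s=b_u\}.$$
Therefore,
$$\sum_{g:\chi_g(s)=-1}y_g(t)=-\frac12\sum_g\chi_g(s)y_g(t)=-M\varepsilon_s\sum_{u<t}\varepsilon_u\mathbf 1\{b_u=b_s\}.$$
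The last sum lies in $[-\ell,\ell]$, by the sign pattern of the four passes. Hence (4) has absolute value at most $M\ell/\nu+O(M^{16})\le J/30+o(J)$.

Targets and helpers can thus favor $m_s$ over $m_t$ by at most $J/15+o(J)$. For $s\not\sim t$, the clock favors $m_t$ by at least $J/10$. So $m_t$ is the unique maximizer.

**Part B: the age of $\pi_Q$ is large.** Suppose the lowest nonzero binary digit of $\omega$ has value $2^i$. Then $(-1)^{\omega\cdot b}$ is constant on aligned runs of $2^i$ values of $b$. After $t_0$, the group $(\omega,\sigma)$ sleeps for half of the slots, and these slots split into intervals of length $2^i\ell$. Each of its targets has average age at least $2^i\ell/4$.

There are $M/2^i$ such groups for each $i=0,\dots,k-1$. Summing,
$$A^{\rm ave}(\pi_Q)\ge\frac{kM\mu\ell}4=\frac k4M^{30}\lfloor J/30\rfloor.$$

**Part C: the optimal age is small.** Repeat $m_0,\dots,m_{t_0-1}$ forever. Up to slot $t_0$ we have $|y_g|\le4M^2$, so $D=O(1)$ in (3). A target or helper of rate $\alpha$ therefore waits $O(1/\alpha)$ slots between services, and all other links wait $O(1)$ slots. It follows that
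$$A^{\rm ave*}=O\Big(\frac{M\mu}{\alpha_1}+\frac{M\nu}{\alpha_2}+N\Big)=O(M^{30}).$$

The ratio is $\Omega(kJ)=\Omega(N\ln N)$. The constants in Parts B and C do not depend on $V$. ∎

On this network only one target is served per slot, so $P\ge(2M\mu)^2=4M^{30}$. The guarantee of [1] then puts the peak age of $\pi_Q$ within a factor $1+o(1)$ of optimal.

## VII. Conclusion

The peak age guarantee of the virtual-queue policy has no constant-factor analogue for average age. For fixed $V\ge1$, equal weights, and independent channels, the worst-case ratio is $\Theta(N\log N)$. For conflict graphs, it lies between $\Omega(N)$ and $O(N\log N)$. The two policies of [1], which look alike in simulations, thus have very different worst cases.

We have not treated $V<1$. Our lower bounds also do not cover fading channels, a choice of $V$ that grows with the network, or the constraint simulated in [1], under which any $K$ links may transmit together.

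## Appendix

### A. Proof of Lemma 1

*Item 1.* The slope bound follows from $F'(q)=1-\frac12\sqrt Vq^{-3/2}$. Also $F(1)-1=\sqrt V$ and $F(\sqrt V)-1\ge\sqrt V$. Induction gives the claim. The same argument shows that $\bar Q_\alpha(t)\ge\sqrt V$ for $t\ge1$.

*Item 2.* Below $V/4$, the queue grows by more than 1 per slot. In $[V/4,V]$ it cannot decrease. From above $V$, it cannot fall below $F(V)-1=V$.

*Item 3.* The point $q^*=V/\alpha^2$ is fixed by $F-\alpha$, and $\bar Q_\alpha(1)=1+\sqrt V-\alpha\le q^*$. On $[\sqrt V,q^*]$ we have $0<F'\le1-\alpha^3/(2V)$.

*Item 4.* Let $R=Q-\bar Q_\alpha-D$, so that $R(0)=R(1)=0$. For $t\ge1$, the mean value theorem gives
$$R(t+1)=(1-\rho_t)R(t)-\rho_tD(t)$$
for some $\rho_t\in[0,\frac12]$. Hence $|R|\le d$ by induction. ∎

### B. Proof of Theorem 1

Constants here may depend on $V$, and $o(1)$ refers to $n\to\infty$.

*Alternating links.* The queue of a link served in every other slot evolves, over two slots, by $\phi(q)=F(F(q)-1)$ or by $\psi(q)=F(F(q))-1$. Both are increasing maps of $[\sqrt V,\infty)$ into itself. They contract strictly on bounded intervals and decrease large values of $q$. Their iterates therefore converge monotonically and geometrically to fixed points $p$ and $p'=F(p)-1$, respectively.

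Put $\Delta=p-p'=a(p')$. Since $a(p)+a(p')=1$ and $p'<p$, we have $\frac12<\Delta<1$.

Suppose two links alternate from slot 0. Let $\eta(t)$ be the amount by which the queue of the link due in slot $t$ exceeds the other. Then $\eta(1)=1$ and $\eta(t+1)=1-f_t\eta(t)$ with $f_t\in[\frac12,1)$. So $\eta(t)>0$ and $\eta(t)\to\Delta$. In particular, $\inf_{t\ge1}\eta(t)>0$.

*The decision rule.* Let $\xi=Q_{x_0}-Q_{x_1}$ and $z_j=\max_{e\in L_j}Q_e/n$. The policy chooses $j$ to maximize
$$2Q_{y_j}+\max\{\xi+z_j,0\}.$$
We then call the slot a *$j$-slot*. The policy serves $x_0$ and a longest queue of $L_j$ if $\xi+z_j>0$. It serves $x_1$ if $\xi+z_j<0$.

By symmetry, assume that slot 0 is a 0-slot. In it, $x_0$ is served. For $t\le\sqrt n$ we have $z_j=o(1)$, so both the $x$ links and the $y$ links alternate. After that, the $y$ links keep alternating as long as $z_0,z_1\le3\Delta/2$. The induction below maintains this bound.

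An *epoch of type $j$* is a maximal interval in which $x_0$ is served exactly in the $j$-slots. The class $L_{1-j}$ gets no service during such an epoch. We claim that every epoch has length $\Theta(n^{3/2})$. We also claim that each epoch of type $j$, other than the first epoch, starts in a $j$-slot with
$$(Q_{x_0},Q_{x_1})=(p',p)+o(1),\qquad z_j=\Delta+o(1),\qquad z_{1-j}\le\Delta/2.\tag{5}$$

*The epoch persists.* Assume (5). Over successive $j$-slots of the epoch, $Q_{x_0}$ increases to $p$ and $Q_{x_1}$ decreases to $p'$. So $\xi$ exceeds $-\Delta$ by a positive constant from the second $j$-slot on, and is positive in $j$-slots after $O(1)$ slots. During these $O(1)$ slots, $z_j$ changes by $O(1/n)$. Hence $\xi+z_j>0$ in every $j$-slot after the first.

In the other slots, $\xi\le F(p)-1-F(p')=-\Delta$, and $\xi$ converges to $-\Delta$. The epoch can therefore end only when $z_{1-j}\ge\Delta$.

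An unserved queue takes $\Theta(n^{3/2})$ slots to climb from at most $\Delta n/2$ to $(\Delta+o(1))n$. By then, the $x$ queues are within $o(1)$ of their limits. So the next epoch starts after $\Theta(n^{3/2})$ slots, in a $(1-j)$-slot, with $z_{1-j}=\Delta+o(1)$. The errors come only from geometric convergence and from the last two increments of $z_{1-j}$, so they do not accumulate across epochs. The first epoch ends in the same way, since in it $\xi=\pm\Delta+o(1)$ after slot $\sqrt n$.

*The served class drains.* Queues within a light class differ by at most 1. Indeed, they start equal, $F$ is increasing and 1-Lipschitz, and only a longest queue is served.

While $z_j\ge\Delta/4$, all queues in $L_j$ exceed $n/9$ during the next two slots. Their sum then changes over those slots by at most
$$6r\sqrt{V/n}-1\le-\tfrac12,$$
provided $\delta_V$ is small. So $z_j$ never exceeds $\Delta+o(1)$. Within $O(rn)$ slots it is at most $\Delta/4+o(1)$, and it remains so for the rest of the epoch. For small $\delta_V$, this happens before the epoch ends. The same argument covers the first epoch. This proves (5) for the next epoch.

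*The ratio.* In every epoch, $r$ links go unserved for $\Theta(n^{3/2})$ slots. Hence $A^{\rm ave}(\pi_Q)=\Omega(rn^{3/2})$. Now cycle through the four types of maximal set, using round robin within each light class. For $\delta_V\le1$, this gives average age at most $24n+8r^2\le32n$. ∎

### C. Proof of Lemma 2

The function $G$ is convex and continuous, and it is nonnegative by (2). Let $q_e^*=V/(\alpha_e^*)^2$. First-order optimality of $\boldsymbol\alpha^*$ gives $h(\mathbf q^*)=\langle\mathbf q^*,\boldsymbol\alpha^*\rangle=VP$. Hence $G(\mathbf q^*)=0$.

Let $\mathbb E_t$ denote conditioning on the history before $\mathbf S(t)$ is seen. By the max-weight rule, $\mathbb E_t[\mathbf X(t)]-a(\mathbf Q(t))$ is a subgradient of $G$ at $\mathbf Q(t)$. Take $t\ge V$, so that $\|\mathbf Q(t+1)-\mathbf Q(t)\|^2\le4W$. For any $\mathbf v\ge0$ determined by the history, expanding the square gives
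$$\mathbb E_t\|\mathbf Q(t+1)-\mathbf v\|^2\le\|\mathbf Q(t)-\mathbf v\|^2-2\big(G_t-G(\mathbf v)\big)+4W.\tag{6}$$

*The second moment of $G$.* On $[V/4,\infty)^E$ we have $|G(\mathbf q)-G(\mathbf q')|\le3\sum_ew_e|q_e-q_e'|$. So $G_{t+1}\le G_t+6W$.

For $\theta\ge0$, let $d_\theta(t)$ be the distance from $\mathbf Q(t)$ to the set $\{G\le\theta\}$. If $G_t\le\theta-6W$, then $d_\theta(t)=d_\theta(t+1)=0$. Otherwise, apply (6) with $\mathbf v$ the nearest point of that set. In both cases,
$$\mathbb E_t[d_\theta(t+1)^2]\le d_\theta(t)^2-2(G_t-\theta)^++4W\,\mathbf 1\{\theta<G_t+6W\}.$$

Let $\Phi_t=\int_0^\infty d_\theta(t)^2\,d\theta$. It is at most $G_t\|\mathbf Q(t)-\mathbf q^*\|^2$, which is bounded for each fixed $t$. Integrating over $\theta$,
$$\mathbb E_t[\Phi_{t+1}]-\Phi_t\le-G_t^2+4WG_t+24W^2\le-\tfrac12G_t^2+32W^2.$$
Telescoping yields $\overline{\mathbb E}[G_t^2]\le64W^2$.

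*The displacement.* Fix $t\ge V$. Put $U_j=\|\mathbf Q(t+j)-\mathbf Q(t)\|^2$ and $b=2G_t+4W$. Inequality (6) with $\mathbf v=\mathbf Q(t)$ gives $\mathbb E_{t+j}[U_{j+1}]\le U_j+b$. Also $|U_{j+1}-U_j|\le4\sqrt{WU_j}+4W$. Since $W\le b/4$,
$$\mathbb E_{t+j}[U_{j+1}^2]\le U_j^2+2bU_j+32WU_j+32W^2\le U_j^2+10bU_j+2b^2.$$
Using $\mathbb E_t[U_j]\le jb$ and summing over $j<L$, we get $\mathbb E_t[U_L^2]\le5L^2b^2$. Finally, $\overline{\mathbb E}[b^2]\le(16W+4W)^2=400W^2$. ∎

### D. Proof of Theorem 2

*Proof of Part A:* Suppose slot $t$ is not contested for $e$. Consider the largest weight that the other links can contribute to a feasible set in this slot. Given the history, it is independent of $S_e(t)$, and its mean is at most $h_t<w_eQ_e(t)/2$. By Markov's inequality, it is below $w_eQ_e(t)$ with probability at least $\frac12$. If also $S_e(t)=1$, then every maximizer contains $e$. So $e$ is served with conditional probability at least $\gamma_e/2$.

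Split the first $n$ slots into cycles, each ending at a service of $e$ or at the horizon. A cycle with $u$ uncontested and $v$ contested slots has total age
$$\tfrac12(u+v)(u+v+1)\le u(u+1)+v(v+1).$$
The age in the $j$th contested slot is at least $j$. So $v(v+1)$ is at most twice the sum of $A_eI_e$ over the cycle.

For each uncontested slot, count the uncontested slots from it to the end of its cycle, inclusive. These counts sum to $u(u+1)/2$, and each has conditional mean at most $2/\gamma_e$. Therefore,
$$\sum_{t<n}\mathbb E[A_e(t)]\le\frac{4n}{\gamma_e}+2\sum_{t<n}\mathbb E[A_e(t)I_e(t)].$$
Sum with weights $w_e$ and apply (1).

*Proof of Part B:* If $A_e(t)>L$, then $Q_e$ has increased in each of the last $L$ slots. Since $a$ is decreasing,
$$Q_e(t)-Q_e(t-L)\ge L\sqrt{V/Q_e(t)}.\tag{7}$$
In particular, $A_e(t)-1\le Q_e(t)^{3/2}/\sqrt V$.

Suppose $h_t>4VP$. Then $G_t\ge h_t/4$ by (2). In a contested slot $Q_e(t)\le2h_t$, so (2) also gives
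$$Y(t)\le\frac{2h_t}{\sqrt V}\sum_ew_e\sqrt{Q_e(t)}\le2h_t\sqrt{\frac{Ph_t}V}\le\frac{h_t^2}V\le16G_t^2.$$
Now apply Lemma 2.

*Proof of Part C:* Define
$$Z_L(t)=\sum_ew_e\mathbf 1\{A_e(t)>L,\ Q_e(t)\le8VP\}.$$
When $h_t\le4VP$, we have $Y(t)\le\sum_{L\ge1}Z_L(t)$. By (7), the terms with $L>V(8P)^{3/2}$ vanish. The sum is thus finite, and we may bound its time average term by term.

Again by (7),
$$Z_L(t)\le\frac{8P}{L^2}\|\mathbf Q(t)-\mathbf Q(t-L)\|^2.$$
Lemma 2 gives $\overline{\mathbb E}[Z_L^2]\le(360WP/L)^2$. All weights are at least 1, so $Z_L\le Z_L^2$. Using this, the Cauchy–Schwarz inequality, and $Z_L\le W$, we obtain
$$\overline{\mathbb E}[Z_L]\le\min\Big\{W,\ \frac{360WP}L,\ \Big(\frac{360WP}L\Big)^2\Big\}.$$
Use the first bound for $L\le P$, the second for $P<L\le WP$, and the third for $L>WP$. The three ranges contribute $O(WP)$, $O(WP\ln(2W))$, and $O(WP)$. ∎

### E. Proof of Lemma 3

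*Construction.* Split the links into banks 0 and 1, each with $J$ pairs. For every $u\ge-1$, assign the *frame* $\{u,u+1\}$ to bank $u\bmod2$. In each pair of that bank, a fair coin decides which link is served in slot $u$. The other link is served in slot $u+1$. Only the second slot of frame $-1$ is executed.

For $u\ge t_0-1$, frame $u+T$ reuses the coins of frame $u$. The coins are otherwise independent. Let $C_t$ be the set served in slot $t$. Then $C_s=C_t$ whenever $s\sim t$. Moreover, frames $s-1$ and $t-1$ share their coins exactly when $s\sim t$.

*Truncation.* By Lemma 1 with $\alpha=\frac12$, all queues lie in $[\sqrt V,4V+2]$ for $t\ge1$. The map $F$ is a strict contraction on this interval.

Fix an integer $B$. For $t>B+2$, compute $\tilde Q_e(t)$ by restarting the queue from $\sqrt V$ at the beginning of its frame containing slot $t-B$. For $t\le B+2$, put $\tilde Q_e(t)=Q_e(t)$. If $B=B(V)$ is large enough, then
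$$0\le Q_e(t)-\tilde Q_e(t)\le10^{-3}.$$
For large $J$, the frames on which $\tilde{\mathbf Q}(t)$ depends, together with frame $t$, have distinct coins.

*The influence of one coin.* For a link $e$, put
$$\iota=\mathbb E[\tilde Q_e(t)\mid e\in C_s]-\mathbb E[\tilde Q_e(t)\mid e\notin C_s].$$
By symmetry, the pair containing $e$ contributes $\mathbb E[\tilde Q_e(t)]+\iota/2$ to the mean of $\sum_{e'\in C_s}\tilde Q_{e'}(t)$. One coin decides whether $e\in C_s$, and there are four cases.

1. *It is the coin of frame $t-1$.* Then $\iota=1$ if $s\sim t$, and $\iota=-1$ otherwise.
2. *It does not enter $\tilde Q_e(t)$.* Then $\iota=0$.
3. *It is the coin of frame $-1$.* Then $s=0$, and $\iota\le0$ by monotonicity.
4. *It belongs to a completed two-slot frame.* Let $q$ be the queue length at the start of that frame, and let $x=F(q)-1\ge\sqrt V$. The two service orders end the frame at values that differ by $a(x)-a(x+1)$. This is decreasing in $x$, so it is at most $1/\big(2(\sqrt V+1)^{1/2}\big)\le1/\sqrt8$. Later steps cannot enlarge the difference. Hence $|\iota|\le1/\sqrt8$.

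For $s=t$, one bank has $\iota=1$ and the other has $\iota=0$. For $s\not\sim t$, both banks have $\iota\le1/\sqrt8$. The expected advantage of $C_t$ over $C_s$, measured with $\tilde{\mathbf Q}(t)$, is therefore at least
$$\Big(\frac12-\frac1{\sqrt8}\Big)J>0.14J.$$

*Concentration.* The advantage is a sum of $2J$ independent terms, each bounded in absolute value by $4V+2$. By Hoeffding's inequality, it is at least $0.12J$ except with probability $e^{-\Omega(J/V^2)}$.

The vector $\tilde{\mathbf Q}(t)$ has period $T$ for $t>t_0+B+2$. So there are only $O(J^6)$ distinct comparisons, and some choice of coins satisfies all of them. Undoing the truncation costs at most $0.004J$.

Finally, add one more clock link to $C_0$. This changes one queue by at most 1 at any time, and adds at most $4V+2$ to the weight of $C_0$. For large $J$, the advantage remains at least $J/10$. ∎

### F. Proof of Lemma 4

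Constants here may depend on $V$. For $t\le t_0$, we have $D=O(1)$, and the claim follows from Lemma 1(4).

Put $q^*=V/\alpha^2$ and $\rho=\alpha^3/(2V)$. Both rates satisfy $\frac12M^{-15}\le\alpha\le2M^{-13}$. Hence
$$q^*=\Omega(M^{26}),\qquad\rho=O(M^{-39}),\qquad\rho t_0=\Omega(M^6).$$
By Lemma 1(3), $\bar Q_\alpha(t)=q^*+O(1)$ for $t\ge t_0$.

Since $|y_g|\le T=O(M^{33})$, both $D^\circ$ and $D$ are $O(M^{18})$. Lemma 1(4) gives $Q(t)-q^*=O(M^{18})$ for $t\ge t_0$. By Taylor's theorem,
$$a(Q)=\alpha-\rho(Q-q^*)+O\big(\rho(Q-q^*)^2/q^*\big)=\alpha-\rho(Q-q^*)+O(\rho M^{10}).$$

Let $R=Q-q^*-D$. Then $R(t_0)=O(1)$, and for $t\ge t_0$,
$$R(t+1)=(1-\rho)R(t)-\rho D^\circ(t)+O(\rho M^{10}).$$
Solving this recursion,
$$R(t)=O(M^{10})-\rho\sum_{s=t_0}^{t-1}(1-\rho)^{t-1-s}D^\circ(s).$$

The signs $+,-,-,+$ give $y_g(t_0)=y_g(t_0+T/2)=0$ and $\chi_g(s+T/2)=-\chi_g(s)$ for $s\ge t_0$. So $D^\circ(s+T/2)=-D^\circ(s)$, and $D^\circ$ sums to zero over each period. Its partial sums from $t_0$ are thus $O(TM^{18})$.

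The coefficients $(1-\rho)^{t-1-s}$ are monotone in $s$ and lie in $[0,1]$. Summation by parts bounds the last term by $O(\rho TM^{18})=O(M^{12})$. ∎

## References

[1] R. Talak, S. Karaman, and E. Modiano, "Optimizing age of information in wireless networks with perfect channel state information," in *Proc. WiOpt*, 2018. arXiv:1803.06471.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. INFOCOM*, 2012.

[3] R. D. Yates, Y. Sun, D. R. Brown III, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," arXiv:2007.08564.

[4] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," arXiv:1801.01803.

[5] R. Talak, S. Karaman, and E. Modiano, "Optimizing information freshness in wireless networks under general interference constraints," in *Proc. MobiHoc*, 2018. arXiv:1803.06467.

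[6] R. Talak, I. Kadota, S. Karaman, and E. Modiano, "Scheduling policies for age minimization in wireless networks with unknown channel state," arXiv:1805.06752.

[7] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[8] A. Eryilmaz and R. Srikant, "Fair resource allocation in wireless networks using queue-length-based scheduling and congestion control," *IEEE/ACM Trans. Netw.*, 2007.

[9] B. Li, R. Li, and A. Eryilmaz, "Throughput-optimal scheduling design with regular service guarantees in wireless networks," *IEEE/ACM Trans. Netw.*, 2015.

[10] J. Steiger and B. Li, "On the robustness of age for learning-based wireless scheduling in unknown environments," arXiv:2601.05956.

[11] M. Bramson, B. D'Auria, and N. Walton, "Stability and instability of the MaxWeight policy," arXiv:1909.10825.

[12] Y. Liu, V. Y. F. Tan, and Y. Xu, "Finite-time minimax bounds and an optimal Lyapunov policy in queueing control," arXiv:2506.18278.

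[13] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *Proc. ICML*, 2013.

[14] G. Beretta, T. Cesari, R. Colomboni, and A. Paudice, "New bounds for the last iterate of the stochastic subgradient method," arXiv:2606.24879.
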